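# $L_p$ estimation of the diffusion coefficient when its time factor is unknown

Claude

*Autonomous unpublished manuscript*

A scalar diffusion with bounded drift and diffusion coefficient $h(t)\sigma(x)$ is observed at the times $i/n$ of $[0,1]$. Both factors are deterministic and unknown, $h(0)=1$, and $\log h^2$ and $\log\sigma^2$ lie in Hölder balls of known orders $\alpha>0$ and $s>1$. We determine the minimax $L_p$ rates, $1\le p<\infty$, on an interval where the local time exceeds a small constant. At the times when the path is in this interval, $h$ can be estimated at the usual rate $n^{-\alpha/(2\alpha+1)}$. For $\sigma$ the rate is the slower of $n^{-s/(2s+1)}$ and $n^{-\alpha/(2\alpha+1)}$, and the second term persists in one-parameter submodels. For the $k$th derivative of $\log\sigma^2$, $1\le k<s$, it is the slower of $n^{-(s-k)/(2s+1)}$ and $n^{-2\alpha(s-k)/((2\alpha+1)(2s-1))}$. The estimators use level crossings and a reflection symmetry. The lower bounds use a shift of the prior that depends on the path.

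*Keywords:* additive models; diffusion processes; level crossings; local time; minimax estimation; time change

## 1. Introduction

### 1.1. Motivation

Nonparametric estimation of volatility from one finely sampled path has mostly been developed in two separate models. In the first, the diffusion coefficient is a function $h(t)$ of smoothness $\alpha$, and the minimax rate is $n^{-\alpha/(2\alpha+1)}$ (Genon-Catalot *et al.* 1992; Hoffmann 1997). In the second, it is a function $\sigma(x)$ of smoothness $s$. After the work of Florens-Zmirou (1993), Hoffmann (1999) showed that this problem behaves like a regression whose design density is the local time, with rate $n^{-s/(2s+1)}$. See also Jacod (2000), Chorowski (2018) and Ella-Mintsa (2025).

Both effects are present in the model
$$dX(t)=b(t,X(t))\,dt+h(t)\sigma(X(t))\,dW(t),\qquad X(0)=0,\quad t\in[0,1].\tag{1.1}$$
Hoffmann (1999, Section 1.2) notes that his method covers (1.1) when $h$ is known and smooth. In applications $h$ is not known. It may describe an intraday pattern, the pace of trading, or an outside volatility factor rougher than Brownian motion (Gatheral *et al.* 2018). Nor can it be ignored: a local average of squared increments near $x$ measures $\sigma^2(x)$ times a random average of $h^2$ that changes with $x$.

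On the logarithmic scale, (1.1) is an additive regression. With a regular design and under mild conditions, each component of such a regression can be estimated as well as if the others were known (Horowitz *et al.* 2006). We show that this principle fails for (1.1), and we find what replaces it.

Put $f=\log h^2$ and $g=\log\sigma^2$. We assume a bounded drift and Hölder smoothness $\alpha>0$ for $f$ and $s>1$ for $g$, and we use Hoffmann's risk, which is conditional on a small lower bound for the local time. We prove that the minimax rate for $g^{(k)}$ is
$$v_n(k)=\begin{cases}n^{-s/(2s+1)}\vee n^{-\alpha/(2\alpha+1)},&k=0,\\[2pt] n^{-(s-k)/(2s+1)}\vee n^{-2\alpha(s-k)/((2\alpha+1)(2s-1))},&1\le k<s,\end{cases}\tag{1.2}$$
while $f$ keeps the rate $n^{-\alpha/(2\alpha+1)}$. This has three consequences.

1. One path separates the two factors at a polynomial rate for every $\alpha>0$, even when $h$ is much rougher than the path.
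2. The two factors play unequal roles. Not knowing $\sigma$ costs nothing in rate. Not knowing $h$ slows the estimation of $\sigma$ exactly when $\alpha<s$, and it rules out the rate $n^{-1/2}$ even in one-parameter models for $\sigma$.
3. The derivatives of $g$ have a different threshold. They keep their usual rates exactly when $\alpha\ge(2s-1)/4$.

We know of no earlier minimax result for (1.1) with both factors in Hölder classes. Fan *et al.* (2003) fit a power function $\sigma$ with time-varying parameters. Wang and Mykland (2014) estimate the covariation of a price and its semimartingale volatility at rate $n^{-1/4}$, which is the value of $v_n(0)$ at $\alpha=1/2$. In spatial statistics, Datta and Stein (2025) study when a regression slope can be consistently estimated in the presence of a Gaussian nuisance field, and find that the relative roughness of the two fields is decisive.

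### 1.2. Outline

The following heuristic explains (1.2). Write $t_i=i/n$ and $X_i=X(t_i)$. The logarithms of the normalized squared increments satisfy
$$Y_i\simeq f(t_i)+g(X_i)+\varepsilon_i .$$
The design points $(t_i,X_i)$ lie on a curve. If $g$ is replaced by $g+u$, the change $u(X(t))$ is itself a function of time. Its averages over windows of length $\lambda^2=n^{-1/(2\alpha+1)}$ can be absorbed into $f$, and what is left has size $\lambda|u'|$. The information about $u$ should therefore be at most of order
$$\min\{n\|u\|_2^2,\ N_*\|u'\|_2^2\},\qquad N_*=n^{2\alpha/(2\alpha+1)}.$$

There are two obstacles to a proof. The first is that $f$ is fixed before the path is drawn, so it cannot be chosen to cancel $u(X(t))$. We put a prior on $f$ and shift it by a non-anticipating function of the path.

The second concerns the upper bound. Comparing two levels at distance $\lambda$, visited in the same time window, leaves an error $\lambda^{2\alpha}$ due to $f$. Adding $1/\lambda$ such comparisons could give $\lambda^{2\alpha-1}$, which does not even tend to zero when $\alpha\le1/2$. We design the comparison so that its error changes sign, to first order, when the path is reflected. The errors then add up like a martingale.

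Three ingredients are borrowed. Keeping a fixed number of first visits to each location is the device of Hoffmann (1999). Level crossings of discretized diffusions were studied by Florens-Zmirou (1991). Local removal of a trend is standard in partially linear models (Speckman 1988).

### 1.3. Contents

Section 2 gives the assumptions, and Section 3 the estimators and results. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats a parametric case and discusses the limits of the results. Two facts on occupation times are proved in the Appendix.

## 2. Statistical model

We observe $X^{(n)}=(X_0,\dots,X_n)$. For $\gamma>0$ and $j=\lceil\gamma\rceil-1$, let $\|\phi\|_{C^\gamma}$ be the sum of $\max_{i\le j}\|\phi^{(i)}\|_\infty$ and the Hölder constant of order $\gamma-j$ of $\phi^{(j)}$. Fix $\alpha>0$, $s>1$ and $\Lambda>0$.

**Assumption 1.** *We have $f(0)=0$, $\|f\|_{C^\alpha}\le\Lambda$ on $[0,1]$, and $\|g\|_{C^s}\le\Lambda$ on $\mathbb R$.*

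**Assumption 2.** *The drift is measurable and $|b|\le\Lambda$.*

The condition $f(0)=0$ fixes the constant that could otherwise be moved between the two factors. Let $D$ be a compact interval of positive length containing $0$. Let $L^x$ be the continuous density of the occupation measure of $X$ over $[0,1]$, and put $L^D=\inf_{x\in D}L^x$.

**Definition 1.** *For $1\le p<\infty$, $\nu>0$ and an integer $0\le k<s$, the minimax risks are*
$$R_n(k)=\inf_{\hat g_k}\sup_{f,g,b}E\Big(\int_D|\hat g_k-g^{(k)}|^p\,dx\ \Big|\ L^D\ge\nu\Big)^{1/p},$$
$$R_n^{\rm time}=\inf_{\hat f}\sup_{f,g,b}E\Big(\int_0^1|\hat f-f|^p\,1_{X(t)\in D}\,dt\ \Big|\ L^D\ge\nu\Big)^{1/p}.$$
*The infima are over estimators based on $X^{(n)}$, and the suprema are under Assumptions 1 and 2.*

Throughout, $n$ is large. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\alpha,s,p,\Lambda,D,\nu$. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$, uniformly in $(f,g)$.

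**A reference law.** Let $S(x)=\int_0^x dy/\sigma(y)$ and $F=S^{-1}$. Denote by $Q$ the law of (1.1) for the bounded drift $b^0=e^{f+g}g'/4$. By Itô's formula, under $Q$,
$$X(t)=F(B(t)),\qquad B(t)=\int_0^th\,dW.\tag{2.1}$$
The process $B$ is Gaussian with independent increments, and $F'\asymp1$. By Girsanov's theorem, the law $P$ for any drift satisfying Assumption 2 is equivalent to $Q$, and both densities have bounded second moments. Hence, for $\xi\ge0$,
$$E_P\xi\lesssim(E_Q\xi^2)^{1/2},\qquad E_Q\xi\lesssim(E_P\xi^2)^{1/2}.\tag{2.2}$$

Put $B_i=B(t_i)$, $\delta_i=|X_{i+1}-X_i|$ and
$$Y_i=\log(n\delta_i^2)-E\log\chi_1^2 .$$
Under $Q$, the mean value theorem applied to $F$ gives the exact identity
$$Y_i=f_i+g(\xi_i)+\varepsilon_i,\qquad f_i=\log\Big(n\int_{t_i}^{t_{i+1}}e^f\Big).\tag{2.3}$$
Here $\xi_i$ lies between $X_i$ and $X_{i+1}$, and $|f_i-f(t_i)|\lesssim n^{-(\alpha\wedge1)}$. The $\varepsilon_i$ are independent centred $\log\chi^2_1$ variables, and $\varepsilon_i$ is an even function of $B_{i+1}-B_i$.

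## 3. Main results

Let $\nu_0=\nu_0(\Lambda,D)>0$ be the constant of Lemma A.1. Assumptions 1 and 2 are in force, $0<\nu\le\nu_0$, $1\le p<\infty$, and $k$ is an integer with $0\le k<s$.

### 3.1. Lower bounds

**Proposition 1.** *We have $R_n(k)\gtrsim v_n(k)$ and $R_n^{\rm time}\gtrsim n^{-\alpha/(2\alpha+1)}$.*

### 3.2. Upper bounds

#### 3.2.1. Preliminary results

We shall fit polynomials to prescribed averages.

**Lemma 1.** *Let $\mu_0,\dots,\mu_q$ be probability measures on $[-C_0,C_0]$ whose supports are in increasing order and separated by gaps of length at least $1$. The matrix $(\int z^l\mu_j(dz))_{0\le j,l\le q}$ has an inverse bounded in terms of $q$ and $C_0$.*

*Proof.* The entries are bounded. By multilinearity, the determinant is the integral of $\prod_{i<j}(z_j-z_i)$ against $\mu_0\otimes\dots\otimes\mu_q$, so it is at least $1$. □

Say that the index $i$ *crosses* the level $x$ if $x$ lies between $X_{i-1}$ and $X_i$. Given a set $I$ of consecutive indices and a quota $M$, let $I(x)$ consist of the first $M$ indices of $I$ that cross $x$, or all of them if there are fewer. The level $x$ is *saturated* if $\#I(x)=M$. For a function $\phi$, define the weights
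$$w_i(\phi)=\frac1M\int\phi(x)1_{i\in I(x)}\,dx,\qquad i\in I.$$
For fixed $\phi$, the weight $w_i(\phi)$ is known at time $t_i$, and
$$\sum_i|w_i(\phi)|\le\|\phi\|_1,\qquad |w_i(\phi)|\le\|\phi\|_\infty\delta_{i-1}/M.\tag{3.1}$$
If every level in the support of $\phi$ is saturated, then $\sum_iw_i(\phi)=\int\phi$. Since $g$ is Lipschitz, (2.3) then gives
$$\sum_iw_i(\phi)Y_i=\int\phi g+\sum_iw_i(\phi)(f_i+\varepsilon_i)+O\Big(\sum_iw_i(|\phi|)(\delta_{i-1}+\delta_i)\Big).\tag{3.2}$$

#### 3.2.2. Construction of the estimators

Put $q=\lceil\alpha\rceil-1$ and $r=\lceil s\rceil-1$. To estimate $f$ or $g$, take $N=\lfloor N_*\rfloor$. To estimate a derivative of $g$, take $N=\lfloor N_*\wedge n^{(2s-1)/(2s+1)}\rfloor$. Set
$$\lambda=(N/n)^{1/2},\qquad x_m=2m\lambda\quad(m\in\mathbb Z),$$
$$\kappa_x(y)=\lambda^{-1}(1-|y-x|/\lambda)_+,\qquad G(x)=\int\kappa_xg .$$
The small positive constants $c_1,c_2,c_3$ below are fixed in Section 5.

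*Slots.* Cut the sample into consecutive slots of $(2q+3)N$ steps, and discard an incomplete last slot. Attach to slot $l$ an independent variable $\vartheta_l$, uniform on $[0,1]$. The *level* of a slot is the point $x_m$ nearest to its first observation.

Let $T$ be the first index, within $N$ steps of the start of the slot, such that $|X_T-x_m|\le n^{-1/2}$. If there is none, the slot is rejected. Otherwise consider the index sets
$$I_j=\{T+2jN+1,\dots,T+(2j+1)N\},\qquad j=0,\dots,q,$$
each with quota $M=\lceil c_1\sqrt N\rceil$ and weights $w^j_i$. Let $\rho$ be the distance from $X_T$ to the set of levels that fail to be saturated in at least one $I_j$. The slot is *accepted* if
$$\rho\ge(3+\vartheta_l)\lambda .$$

*Comparison of neighbouring levels.* Let $\phi$ be a probability density supported on levels saturated in every $I_j$, and let $y=(y_i)$ be a sequence. Denote by $\Pi(\phi;y)$ the polynomial of degree at most $q$ such that
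$$\sum_{i\in I_j}w_i^j(\phi)\{\Pi(\phi;y)(t_i)-y_i\}=0,\qquad j=0,\dots,q.\tag{3.3}$$
It exists and is unique by Lemma 1, applied in the variable $(t-t_T)/\lambda^2$. For an accepted slot $l$, put
$$\phi^\pm=\kappa_{X_T\pm\lambda},\qquad\Pi_l^\pm=\Pi(\phi^\pm;Y),\qquad V_l=\Pi_l^+(t_T)-\Pi_l^-(t_T).$$

Let $K=\lceil c_2/\lambda\rceil$. Define $\hat G$ on the grid $(2\mathbb Z+1)\lambda$ by $\hat G(\lambda)=0$ and
$$\hat G(x_m+\lambda)-\hat G(x_m-\lambda)=\frac1K\sum_lV_l .$$
The sum is over the first $K$ accepted slots of level $x_m$, or all of them if there are fewer.

**Definition 2.**

(i) *Derivatives.* Let $\eta\asymp N^{-1/(2s-1)}$ be a positive multiple of $4\lambda$. This is possible because $N\le n^{(2s-1)/(2s+1)}$. For $x\in D$, let $z_0$ be the nearest point of $(2\mathbb Z+1)\lambda$ and put $z_j=z_0+j\eta$. Take the polynomial of degree at most $r$ whose integral against $\kappa_{z_j}$ is $\hat G(z_j)$ for $j=0,\dots,r$. For $k\ge1$, $\hat g_k(x)$ is its $k$th derivative at $x$.

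(ii) *Time factor.* Let $l(t)$ be the accepted slot nearest to $t$, and let $x_m$ be its level. Put
$$\tilde f(t)=\Pi^+_{l(t)}(t)-\hat G(x_m+\lambda),\qquad\hat f(t)=\tilde f(t)-\tilde f(0).$$
If no slot is accepted, put $\hat f=0$.

(iii) *State factor.* Let $\Psi$ be a bounded kernel on $[-1,1]$ with integral $1$ and vanishing moments of orders $1,\dots,r$. Put $\eta=n^{-1/(2s+1)}$ and $\Psi_x=\eta^{-1}\Psi((\cdot-x)/\eta)$. Using the weights for $I=\{1,\dots,n-1\}$ and the quota $M'=\lceil c_3\sqrt n\rceil$, set
$$\hat g_0(x)=\sum_iw_i(\Psi_x)\{Y_i-\hat f(t_i)\}.$$

All three estimators are finally truncated to $[-\Lambda,\Lambda]$.

Averaging over the $\vartheta_l$ removes the randomization and, by Jensen's inequality, does not increase the risk.

**Proposition 2.** *In the sense of Definition 1, the maximal risk of $\hat g_k$ is $O(v_n(k))$ and that of $\hat f$ is $O(n^{-\alpha/(2\alpha+1)})$.*

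The two propositions give the main result.

**Theorem 1.** *Let $\alpha>0$, $s>1$, $1\le p<\infty$ and $0<\nu\le\nu_0$. Under Assumptions 1 and 2, for every integer $0\le k<s$,*
$$R_n(k)\asymp v_n(k),\qquad R_n^{\rm time}\asymp n^{-\alpha/(2\alpha+1)} .$$

## 4. Lower bounds; proof of Proposition 1

### 4.1. A prior and a shift that depends on the path

Let $\beta$ be the cardinal B-spline of order $d=\lceil\alpha\rceil+2$. It is nonnegative, of class $C^{\lceil\alpha\rceil}$ and supported on $[0,d]$. It satisfies
$$\sum_l\beta(t-l)=1,\qquad\beta(t)=\sum_{l=0}^dm_l\,\beta(2t-l),\qquad m_l=2^{1-d}\binom dl .$$
The $m_l$ of even index sum to $1$, as do those of odd index.

Choose $J$ with $2^J\asymp n^{1/(2\alpha+1)}$, so that $n2^{-J}\asymp2^{2J\alpha}\asymp N_*$. Let the $\zeta_{jl}$ be independent with density $\varpi(z)=\cos^2(\pi z/2)1_{|z|\le1}$, and put
$$f_\zeta(t)=\sum_{j=1}^J\sum_{l=0}^{2^j-1}a_j\zeta_{jl}\,\beta(2^jt-l),\qquad a_j=c\,2^{-(j+J)\alpha/2}.$$
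Then $f_\zeta(0)=0$. The terms with a given $j$ have total $C^\alpha$ norm $O(a_j2^{j\alpha})$, and these bounds form a geometric series. For small $c$ we therefore have $\|f_\zeta\|_{C^\alpha}\le\Lambda\wedge1$. Let $\mathbb Q_g$ be the joint law of $(\zeta,X^{(n)})$ when, given $\zeta$, the path has the reference law for $(f_\zeta,g)$.

Let $u$ be a function with $u(0)=0$. Put $U(t)=u(X_{\lfloor nt\rfloor})$ for $t\ge0$ and $U(t)=0$ for $t<0$. On $[0,1]$, define
$$U_j(t)=\sum_{l<2^j}U(l2^{-j})\beta(2^jt-l).$$
This is a convex combination of past values of $U$, and $U_0=0$. The refinement equation gives
$$U_J(t)=\sum_{j=1}^J\sum_{l=0}^{2^j-1}c_{jl}\,\beta(2^jt-l),\qquad c_{jl}=\sum_{l'}m_{l-2l'}\{U(l2^{-j})-U(2l'2^{-j})\}.\tag{4.1}$$
Let $\Phi$ be the map that leaves $X^{(n)}$ unchanged and replaces $\zeta_{jl}$ by $\zeta_{jl}+c_{jl}/a_j$. It turns $f_\zeta$ into $f_\zeta+U_J$.

### 4.2. Control of the total variation distance

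**Lemma 2.** *Suppose that $g$ and $g+u$ satisfy Assumption 1, $u(0)=0$ and $\|u\|_\infty\le1/2$. Then*
$$\mathrm{TV}(\mathbb Q_g,\mathbb Q_{g+u})\lesssim\sqrt n\,\|u\|_2,\qquad\mathrm{TV}(\mathbb Q_g,\mathbb Q_{g+u}\circ\Phi^{-1})\lesssim\sqrt{N_*}\,\|u'\|_2 .$$
*In particular, both bounds hold for the distance between the two marginal laws of $X^{(n)}$.*

*Proof.* We use an inequality of Kabanov *et al.* (1986); see also Jacod and Shiryaev (2003, Section V.4). Let two laws $P,P'$ of a finite random sequence be given by their successive conditional laws, and let $H_1,H_2,\dots$ be the Hellinger distances between these. Then, with an absolute constant,
$$\mathrm{TV}(P,P')^2\le C\,E_P\sum_jH_j^2.\tag{4.2}$$

We order the variables in time. For $i=0,\dots,n-1$, we list first the $\zeta_{jl}$ with $l2^{-j}\in[t_i,t_{i+1})$, and then $X_{i+1}$. The restriction of $f_\zeta$ to $[0,t_{i+1}]$ involves only coefficients listed before $X_{i+1}$. Likewise $c_{jl}$ involves only observations that precede $\zeta_{jl}$. Hence, under $\mathbb Q_{g+u}\circ\Phi^{-1}$, the conditional density of $\zeta_{jl}$ is $\varpi(\cdot-c_{jl}/a_j)$, and $X_{i+1}$ follows the transition of the model $(f_\zeta-U_J,\,g+u)$. All expectations below are under $\mathbb Q_g$.

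*Increments of $U$.* Put $\tilde u=u\circ F$, so that $\|\tilde u'\|_2\lesssim\|u'\|_2$. Given $\zeta$, the density of $B(t)$ is $O(t^{-1/2})$. The Cauchy–Schwarz inequality and Fubini's theorem give, for real $a$,
$$E\{\tilde u(B(t)+a)-\tilde u(B(t))\}^2\lesssim\|u'\|_2^2\min(|a|,\,a^2t^{-1/2}),\tag{4.3}$$
and this also holds conditionally on $\zeta$. We integrate over an independent Gaussian increment. For $\delta\ge1/n$, $t\ge0$ and $|t-t'|\lesssim\delta$, this yields
$$E\{U(t)-U(t')\}^2\lesssim\|u'\|_2^2\,\delta\,(t+\delta)^{-1/2}.\tag{4.4}$$

*The prior terms.* By (4.1) and (4.4), $\sum_lEc_{jl}^2\lesssim\|u'\|_2^2$ for each $j$. Since $\sqrt\varpi$ has a square integrable derivative, a translation of $\varpi$ by $a$ has Hellinger distance $O(|a|)$ from $\varpi$. The $\zeta_{jl}$ thus contribute to (4.2) at most
$$C\|u'\|_2^2\sum_{j\le J}a_j^{-2}\lesssim N_*\|u'\|_2^2 .$$

*The transition terms.* Let $v=\int_{t_i}^{t_{i+1}}e^{f_\zeta}$. Then $\int_{t_i}^{t_{i+1}}e^{f_\zeta-U_J}=ve^{-\bar u_i}$, where $\bar u_i$ is a value of $U_J$ on $[t_i,t_{i+1}]$. Use the variable $z=\{S(X_{i+1})-S(X_i)\}/\sqrt v$, with $S$ computed from $g$. If $\varphi$ is the standard normal density, the two transition densities are $\varphi(z)$ and $\Theta'(z)\varphi(\Theta(z))$, where
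$$\Theta(z)=\int_0^ze^{-u_*(y)/2}\,dy,\qquad u_*(z)=\tilde u(B_i+\sqrt v\,z)-\bar u_i .$$
Since $|u_*|\le1$, we have $1/2\le\Theta'\le2$. The square roots of the two densities therefore differ by at most $C\{|u_*(z)|+|\Theta(z)-z|\}e^{-cz^2}$. Moreover $|\Theta(z)-z|^2\lesssim|z\int_0^zu_*^2|$. By Fubini's theorem, the squared Hellinger distance is at most
$$C\int u_*(z)^2e^{-cz^2}\,dz.\tag{4.5}$$

Write
$$u_*(z)=\{\tilde u(B_i+\sqrt v\,z)-\tilde u(B_i)\}+\{U(t_i)-\bar u_i\}.$$
The first term is controlled by (4.3). The second is bounded by the sum of a bounded number of absolute increments of $U$, over deterministic intervals of length $O(2^{-J})$ with an endpoint at $t_i$. By (4.4), the expectation of (4.5) is $O(\|u'\|_2^2\,2^{-J}(t_i+1/n)^{-1/2})$. The sum over $i$ is $O(n2^{-J}\|u'\|_2^2)$, which proves the second bound.

For the first bound there is no shift. The prior terms vanish and $\bar u_i=0$. The expectation of (4.5) is then $O(\|u\|_2^2(t_i+1/n)^{-1/2})$, and the sum over $i$ is $O(n\|u\|_2^2)$. □

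### 4.3. Completion of the proof

Let $E_n$ and $p_0$ be the observable event and the constant of Lemma A.1. Fix a closed interval $D_*$ of positive length in the interior of $D$, with $0\notin D_*$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

Cut $D_*$ into $\mu$ intervals $[z_j,z_j+\eta]$, and put
$$u_j=A\,\psi((\cdot-z_j)/\eta),\qquad g_\omega=\sum_j\omega_ju_j,\qquad\omega\in\{0,1\}^\mu .$$
For a small constant $\epsilon>0$, we use three choices:

- (a) $\eta\asymp n^{-1/(2s+1)}$ and $A=\epsilon\eta^s$;
- (b) $\mu=1$ and $A=\epsilon N_*^{-1/2}$;
- (c) $\eta\asymp N_*^{-1/(2s-1)}$ and $A=\epsilon\eta^s$.

In each case $\|g_\omega\|_{C^s}\lesssim\epsilon$, so $(f_\zeta,g_\omega,b^0)$ satisfies both assumptions. In case (a), $n\|u_j\|_2^2\lesssim\epsilon^2$. In cases (b) and (c), $N_*\|u_j'\|_2^2\lesssim\epsilon^2$. We choose $\epsilon$ so that the relevant bound of Lemma 2 is at most $p_0/2$.

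*The state factor.* We follow Assouad's argument. Given an estimator, let $\hat\omega_j\in\{0,1\}$ select whichever of $0$ and $u_j^{(k)}$ is closer to it in $L_p([z_j,z_j+\eta])$. If $\hat\omega_j\ne\omega_j$, the loss on this interval is at least $cA^p\eta^{1-kp}$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then
$$\mathbb Q_{g_\omega}(E_n,\ \hat\omega_j\ne\omega_j)+\mathbb Q_{g_{\omega'}}(E_n,\ \hat\omega_j\ne\omega'_j)\ge p_0-p_0/2 .$$
By Lemma A.1, we may replace $E_n$ by $\{L^D\ge\nu\}$ at a cost $o(1)$. We sum over $j$ and average over $\omega$. Conditioning on $\{L^D\ge\nu\}$ only increases the resulting expectation, so $R_n(k)\gtrsim A\eta^{-k}$. Choices (a) and (b) give $v_n(0)$. Choices (a) and (c) give $v_n(k)$ for $k\ge1$.

*The time factor.* Use choice (b), with $u=u_1$. Let $D_0$ be the middle third of $D_*$, and put $\mathcal T=\{t:X_{\lfloor nt\rfloor}\in D_0\}$. On $E_n$, the measure of $\mathcal T$ is at least $c$. The oscillation of $X$ over time intervals of length $O(2^{-J})$ tends to zero in probability, uniformly. So with probability tending to one, $X(t)\in D$ and $U_J(t)=A$ for all $t\in\mathcal T$. On $E_n$ this gives $\|U_J\|_{L_p(\mathcal T)}\ge2c'A$ for some $c'>0$.

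Let $\mathcal A=E_n\cap\{\|\hat f-f_\zeta\|_{L_p(\mathcal T)}\ge c'A\}$. By the triangle inequality, $\mathcal A\cup\Phi(\mathcal A)$ covers $E_n$ up to an event of probability $o(1)$. Lemma 2 then gives
$$\mathbb Q_0(\mathcal A)+\mathbb Q_u(\mathcal A)\ge\mathbb Q_0(\mathcal A)+\mathbb Q_0(\Phi(\mathcal A))-p_0/2\ge p_0/2-o(1).$$
Replacing $E_n$ by $\{L^D\ge\nu\}$ as before, we obtain $R_n^{\rm time}\gtrsim N_*^{-1/2}$. □

## 5. Upper bounds; proof of Proposition 2

By Lemma A.1 and (2.2), $P(L^D\ge\nu)\ge c$ over the whole class. By (2.2) again, it suffices to bound the expected loss under $Q$ on the event $\{L^D\ge\nu\}$, for every $p\ge4$. We work under $Q$ from now on. The estimators are truncated, so negligible events can be ignored.

Since $N\le N_*$, we have
$$\lambda^{2\alpha}\le N^{-1/2},\qquad n^{-1/2}=\lambda N^{-1/2}.\tag{5.1}$$
Let $\mathcal F_t$ be generated by the path up to time $t$ and by the $\vartheta_l$ of the slots completed by then. We write $\mathcal F_T$ for $\mathcal F_{t_T}$. For a random variable, $\|\cdot\|_p$ is the norm in $L_p(Q)$.

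### 5.1. The error in one slot

Fix a slot $l$ of level $x_m$ in which $T$ exists, and let $A_l$ be the event that it is accepted. In this subsection, norms of random variables are conditional on $\mathcal F_T$.

Let $P_T$ be the Taylor polynomial of $f$ of degree $q$ at $t_T$, and put
$$y_i=f_i-P_T(t_i)+\varepsilon_i .$$
By (5.1), $|f_i-P_T(t_i)|\lesssim N^{-1/2}$ throughout the slot. Let $\phi$ be $\mathcal F_T$-measurable. Since $\|\delta_i\|_{2p}\lesssim n^{-1/2}$, (3.1) gives $\|w_i^j(\phi)\|_{2p}\lesssim\lambda\|\phi\|_\infty/N$. The products $w_i^j(\phi)\varepsilon_i$ are martingale differences. The inequalities of Burkholder and Minkowski therefore give
$$\Big\|\sum_iw_i^j(\phi)y_i\Big\|_p\lesssim\lambda\|\phi\|_\infty N^{-1/2},\qquad\Big\|\sum_iw_i^j(|\phi|)(\delta_{i-1}+\delta_i)\Big\|_p\lesssim\lambda\|\phi\|_\infty n^{-1/2}.\tag{5.2}$$

We have $\lambda\|\phi^\pm\|_\infty=1$ and $|\int\phi^\pm g-G(x_m\pm\lambda)|\lesssim n^{-1/2}$. On $A_l$, it follows from (3.2), (3.3) and Lemma 1 that
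$$\Pi_l^\pm=P_T+G(x_m\pm\lambda)+\Pi(\phi^\pm;y)+\Pi^\pm_{\rm rem}.$$
In the variable $(t-t_T)/\lambda^2$, the coefficients of the last two polynomials have $L_p$ norms $O(N^{-1/2})$ and $O(n^{-1/2})$ respectively.

This has two consequences on $A_l$. First, for all $t\in[0,1]$,
$$|\Pi_l^+(t)-f(t)-G(x_m+\lambda)|\le(1+|t-t_T|/\lambda^2)^{q+1}\,\Xi_l,\qquad\|\Xi_l\|_p\lesssim N^{-1/2},\tag{5.3}$$
where we set $\Xi_l=0$ for rejected slots. Second,
$$V_l=G(x_m+\lambda)-G(x_m-\lambda)+e_l+e_l',\qquad e_l=\{\Pi(\phi^+;y)-\Pi(\phi^-;y)\}(t_T),\tag{5.4}$$
with $\|e_l1_{A_l}\|_p\lesssim N^{-1/2}$ and $\|e'_l1_{A_l}\|_p\lesssim\lambda N^{-1/2}$.

The key point is that the mean of $e_l$ is smaller than its size by a factor $\lambda$.

**Lemma 3.** *We have $|E(e_l1_{A_l}\mid\mathcal F_T)|\lesssim\lambda N^{-1/2}$.*

*Proof.* Consider the increasing map
$$\Gamma(x)=X_T+\sigma(X_T)\{S(x)-S(X_T)\}$$
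and the path $\tilde X_i=\Gamma(X_i)=X_T+\sigma(X_T)(B_i-B_T)$ for $i\ge T$. Define $\tilde w_i^j,\tilde\rho,\tilde A_l,\tilde\Pi$ and $\tilde e_l$ from the crossings of $\tilde X$, keeping the same $y$, $\phi^\pm$ and $\vartheta_l$.

Change the signs of all increments of $B$ after $T$. This preserves the conditional law, the sequence $y$ and the event $\tilde A_l$. It reflects $\tilde X$ about $X_T$, so it exchanges $\tilde w^j_i(\phi^+)$ and $\tilde w^j_i(\phi^-)$. Hence
$$E(\tilde e_l1_{\tilde A_l}\mid\mathcal F_T)=0.\tag{5.5}$$

We now compare the two paths. An index crosses $x$ for $X$ if and only if it crosses $\Gamma(x)$ for $\tilde X$. Therefore
$$w_i^j(\phi)=\tilde w_i^j(\phi_\Gamma),\qquad\phi_\Gamma=(\phi/\Gamma')\circ\Gamma^{-1}.$$
For $|x-X_T|\le6\lambda$ we have $\Gamma'(x)=1+O(\lambda)$ and $\Gamma(x)=x+O(\lambda^2)$. Since $\phi^\pm$ has Lipschitz constant $\lambda^{-2}$, it follows that
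$$\|\phi_\Gamma^\pm-\phi^\pm\|_\infty\lesssim1,\qquad\|\phi_\Gamma^\pm-\phi^\pm\|_1\lesssim\lambda,\qquad|\rho\wedge5\lambda-\tilde\rho\wedge5\lambda|\lesssim\lambda^2.\tag{5.6}$$

On $A_l\cup\tilde A_l$ we have $\tilde\rho>5\lambda/2$, so the supports of $\phi^\pm$ and $\phi_\Gamma^\pm$ are saturated for $\tilde X$. By (3.1) and (5.6), the matrices of the systems (3.3) for $\phi^\pm$ and $\phi^\pm_\Gamma$ differ by $O(\lambda)$. By Lemma 1, so do their inverses. On this event we thus have $|\tilde e_l|\lesssim\Sigma$ and $|e_l-\tilde e_l|\lesssim\lambda\Sigma+\Sigma'$, where
$$\Sigma=\sum_{j,\pm}\Big|\sum_i\tilde w_i^j(\phi^\pm)y_i\Big|,\qquad\Sigma'=\sum_{j,\pm}\Big|\sum_i\tilde w_i^j(\phi_\Gamma^\pm-\phi^\pm)y_i\Big| .$$
The bound (5.2) also holds for $\tilde w$, so $\|\Sigma\|_p\lesssim N^{-1/2}$ and $\|\Sigma'\|_p\lesssim\lambda N^{-1/2}$.

Finally, $\vartheta_l$ is uniform and independent of the path. By (5.6), the probability of $A_l\triangle\tilde A_l$ given the path is $O(\lambda)$. Consequently
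$$E\big(|e_l1_{A_l}-\tilde e_l1_{\tilde A_l}|\ \big|\ \mathcal F_T\big)\lesssim\lambda N^{-1/2},$$
and (5.5) completes the proof. □

### 5.2. The quotas are filled

**Lemma 4.** *If $c_1$ is small enough, then $Q(A_l\mid\mathcal F_T)\ge c$ whenever $T$ exists. Moreover, each slot is accepted with probability at least $c$, conditionally on the past at its start.*

*Proof.* By time $c$, a Brownian motion covers any given compact interval with positive probability. Its local time is continuous, and positive in the interior of its range. Hence, uniformly over starting points in a bounded set, its local time at time $c$ exceeds a positive constant throughout that interval with probability bounded below.

We apply this fact to the time intervals of $I_0,\dots,I_q$ in turn, using (2.1), scaling by $\lambda$ and the Markov property. At each stage we confine the next starting point to a large bounded set. We find that, with conditional probability at least $c$, the occupation density of $X$ over each of these time intervals is at least $c\lambda$ on $[X_T-5\lambda,X_T+5\lambda]$.

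Cover $[X_T-4\lambda,X_T+4\lambda]$ by $O(\sqrt N)$ cells of length $n^{-1/2}$. A step that starts in the cell immediately to the left of a given cell passes over the whole given cell with probability at least $c$. Apply Lemma A.2 with $\tau=1/n$ and $z\asymp\sqrt N$. For small $c_1$, on the preceding event, every cell is passed over at least $M$ times in each $I_j$, except with probability $O(\sqrt Ne^{-c\sqrt N})$. In that case $\rho\ge4\lambda$, which proves the first claim.

A slot starts within $\lambda$ of its level. With probability at least $c$, the path hits that level within time $\lambda^2/2$ and is still within $n^{-1/2}$ of it at the next sampling time. Then $T$ exists, and the second claim follows. □

Choose $\gamma>0$ with $\lambda+\eta\le n^{-2\gamma}$. Let $D'$ be the set of points within $n^{-\gamma}/2$ of $D$. Let $\Omega_n$ be the event on which the following hold:

1. Every $x_m\in D'$ is the level of at least $K$ accepted slots.
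2. Every level in $D'$ is crossed by at least $M'$ indices of $\{1,\dots,n-1\}$.
3. Any $\lceil\log^2n\rceil$ consecutive slots include an accepted one.
4. The path oscillates by at most $n^{-\gamma}/8$ over each time interval of length $\lambda^2\log^3n$.

For small $c_2$ and $c_3$, the event $\{L^D\ge\nu\}\setminus\Omega_n$ is negligible. To see this, we may assume by Lemma A.1(ii) that $L^x\ge c\nu$ within $n^{-\gamma}$ of $D$. Property 1 follows from Lemma 4 and Lemma A.2, with $\tau=(2q+3)\lambda^2$, the interval $[x_m-\lambda/2,x_m+\lambda/2]$ and $z\asymp1/\lambda$. Property 2 follows from the cell argument above, with $z\asymp\sqrt n$. Property 3 follows from Lemma 4, and property 4 from Gaussian tail bounds.

### 5.3. Adding up the comparisons

**Lemma 5.** *There are random variables $Z(z)$, indexed by the points $z=x_m\pm\lambda$ with $x_m\in D'$, such that $Z=\hat G-G+G(\lambda)$ on $\Omega_n$ and*
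$$\|Z(z)-Z(z')\|_p\lesssim(|z-z'|/N)^{1/2},\qquad\big\|\max_z|Z(z)|\big\|_p\lesssim N^{-1/2}.$$

*Proof.* Call a slot *active* if its index $T$ exists and fewer than $K$ earlier slots of the same level were accepted. This is known at time $t_T$. Define $Z(\lambda)=0$ and
$$Z(x_m+\lambda)-Z(x_m-\lambda)=\frac1K\sum_l(e_l+e'_l)1_{A_l},$$
the sum being over the active slots of level $x_m$. The identity on $\Omega_n$ follows from (5.4).

Suppose that $\mu$ levels lie between $z$ and $z'$, and let $\mathcal N$ be the number of active slots at these levels. Each is accepted with conditional probability at least $c$, and at most $\mu K$ are accepted in all. Comparison with a negative binomial variable gives $\|\mathcal N\|_p\lesssim\mu K$.

The slots are disjoint in time. After subtracting their conditional means, the terms of $Z(z)-Z(z')$ are therefore martingale differences. By Lemma 3 and (5.4), each mean is $O(\lambda N^{-1/2}/K)$.

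For martingale differences $d_l$ and $p\ge2$, Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) states that
$$E\Big|\sum_l d_l\Big|^p\lesssim E\Big\{\sum_l E(d_l^2\mid\text{past})\Big\}^{p/2}+\sum_l E|d_l|^p .$$
Since $K\asymp1/\lambda$ and $\mu\lambda\lesssim1$, we obtain
$$\|Z(z)-Z(z')\|_p\lesssim\frac{(\mu K)^{1/2}+\lambda\mu K}{K\sqrt N}\lesssim\Big(\frac{\mu\lambda}N\Big)^{1/2}.$$
This is the first bound. Since $p>2$, the second follows from Kolmogorov's criterion applied to the linear interpolation of $\sqrt N\,Z$. □

### 5.4. Completion of the proof

*Derivatives.* From the polynomial in Definition 2(i), subtract the Taylor polynomial of $g$ of degree $r$ at $x$ and the constant $Z(z_0)-G(\lambda)$. On $\Omega_n$, the integral of the difference against $\kappa_{z_j}$ is $Z(z_j)-Z(z_0)+O(\eta^s)$. We apply Lemma 1 at scale $\eta/2$, and then Lemma 5. For $k\ge1$, uniformly in $x\in D$,
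$$\|\{\hat g_k(x)-g^{(k)}(x)\}1_{\Omega_n}\|_p\lesssim\eta^{-k}\{\eta^s+(\eta/N)^{1/2}\}\asymp N^{-(s-k)/(2s-1)}\asymp v_n(k).$$

*The time factor.* Now $N=\lfloor N_*\rfloor$. Let $\tau=(2q+3)\lambda^2$ be the duration of a slot. Suppose that $\Omega_n$ holds and $\mathrm{dist}(X(t),D)\le n^{-\gamma}/4$. By properties 3 and 4, the level of slot $l(t)$ lies in $D'$. By (5.3),
$$|\tilde f(t)-f(t)-G(\lambda)|\lesssim\Delta(t):=\max_z|Z(z)|+\sum_l1_{l(t)=l}(1+|l-t/\tau|)^{q+1}\Xi_l .$$
If $l(t)=l$, all slots lying between $t$ and slot $l$ are rejected. By Lemma 4, this has probability at most $Ce^{-c|l-t/\tau|}$. The Cauchy–Schwarz inequality, (5.3) and Lemma 5 give $\|\Delta(t)\|_p\lesssim N^{-1/2}$ for every $p$, uniformly in $t$.

The same argument applies at $t=0$, where $f(0)=0$. Hence, on $\Omega_n$,
$$|\hat f(t)-f(t)|\lesssim\Delta(t)+\Delta(0)\qquad\text{whenever }\mathrm{dist}(X(t),D)\le n^{-\gamma}/4.\tag{5.7}$$
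This proves the bound for $\hat f$.

*The state factor.* Put $\bar w_i(x)=w_i(|\Psi_x|)$. Then $\sum_i\bar w_i(x)\lesssim1$ and $\int\bar w_i(x)\,dx\lesssim\delta_{i-1}/\sqrt n$. For arbitrary nonnegative random variables $a_i$ and $p'\ge1$, the inequalities of Jensen and Cauchy–Schwarz give
$$E\int\Big\{\sum_i\bar w_i(x)a_i\Big\}^{p'}dx\lesssim n^{-1/2}\sum_iE(\delta_{i-1}a_i^{p'})\lesssim\max_i\|a_i\|_{2p'}^{p'}.\tag{5.8}$$

Let $x\in D$. On $\Omega_n$, the support of $\Psi_x$ is saturated, and (5.7) applies at each $t_i$ with $\bar w_i(x)\ne0$. By (3.2),
$$|\hat g_0(x)-g(x)|\lesssim\eta^s+\Big|\sum_iw_i(\Psi_x)\varepsilon_i\Big|+\sum_i\bar w_i(x)\{\Delta(t_i)+\Delta(0)+n^{-(\alpha\wedge1)}+\delta_{i-1}+\delta_i\}.$$
By (5.8), the last sum is $O(N^{-1/2})$ in $L_p(Q\otimes dx)$.

The middle term is a martingale. By (3.1), its quadratic variation is at most $C\sum_i\bar w_i(x)a_i$ with $a_i=\delta_{i-1}\varepsilon_i^2/(\eta\sqrt n)$. Burkholder's inequality and (5.8) with $p'=p/2$ bound its norm in $L_p(Q\otimes dx)$ by $C(n\eta)^{-1/2}$.

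The total error is therefore of order
$$\eta^s+(n\eta)^{-1/2}+N_*^{-1/2}\asymp v_n(0).\qquad\square$$

## 6. Further remarks

### 6.1. A parametric state factor

When $h$ is known, a regular parameter of $\sigma$ can be estimated at rate $n^{-1/2}$ (Genon-Catalot and Jacod 1993). With $h$ unknown this fails for every finite $\alpha$.

**Corollary 1.** *Let $\psi$ be smooth and compactly supported, with $\psi(0)=0$ and $\psi\not\equiv0$ on $D$. In the setting of Theorem 1, suppose that $g=\theta\psi$ with $|\theta|\le\theta_0$, where $\theta_0>0$ is small. The minimax $L_p$ risk for $\theta$, conditionally on $L^D\ge\nu$, is of exact order $n^{-\alpha/(2\alpha+1)}$.*

*Proof.* For the upper bound, apply Proposition 2 with $s=\alpha+1$ and take $\hat\theta=\int_D\hat g_0\psi/\int_D\psi^2$. For the lower bound, apply Lemma 2 with $g=0$ and $u=\epsilon N_*^{-1/2}\psi$, and argue as in case (b) of Section 4.3. □

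### 6.2. Random time factors and limits of the results

By conditioning, Proposition 2 extends to a random $h$ that is independent of $W$ and whose paths satisfy Assumption 1. The law of $h$ need not be known.

Some restriction on the dependence between $h$ and $X$ is unavoidable. The choice $h(t)=\sigma(X(t))/\sigma(0)$, with a constant state factor, describes the same process as $h=1$ with state factor $\sigma$. This $h$ is Hölder continuous of every order below $1/2$.

We have not treated smoother time factors that depend on the path, nor the range $s\le1$, nor adaptation to unknown $\alpha$ and $s$.

## Appendix

### A.1. The local time

**Lemma A.1.** *Uniformly under Assumption 1, the following hold.*

(i) *There are $\nu_0,p_0>0$ and events $E_n$ depending only on $X^{(n)}$ such that*
$$Q(E_n)\ge p_0,\qquad Q(L^D\ge\nu_0)\ge p_0,\qquad Q(E_n,\ L^D<\nu_0)\to0 .$$
*On $E_n$, each fixed subinterval of $D$ of positive length contains a proportion of the observations that is bounded below.*

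(ii) *Let $\gamma,\nu>0$. Outside a negligible event, $L^D\ge\nu$ implies that $L^x\ge c\nu$ whenever $\mathrm{dist}(x,D)\le n^{-\gamma}$.*

*Proof.* The process $B$ is a standard Brownian motion run with the clock $\int_0^th^2$. Let $\ell^y$ be the local time of this Brownian motion at the final time $\int_0^1h^2\asymp1$. The occupation formula gives $L^x\asymp\ell^{S(x)}$. On compact sets, the $C^{1/3}$ norm of $\ell$ has bounded moments of all orders (Revuz and Yor 1994, Chapter VI). Markov's inequality gives (ii).

For (i), cut $D$ into $\lceil n^{1/4}\rceil$ equal cells of length $\delta$. Let $E_n$ be the event that each cell contains at least $an\delta$ of the points $X_0,\dots,X_{n-1}$, where $a>0$ is a constant.

With probability tending to one, $X$ oscillates by at most $n^{-1/3}$ on each sampling interval. The proportion of observations in a cell then lies between the occupation times of that cell shrunk and enlarged by $n^{-1/3}$. Hence, uniformly in $x\in D$ and in probability, the count in the cell of $x$, divided by $n\delta$, lies between $c\ell^{S(x)}-o(1)$ and $C\ell^{S(x)}+o(1)$.

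Up to events of probability $o(1)$, it follows that
$$\{\inf\nolimits_{S(D)}\ell\ge C'a\}\subset E_n\subset\{L^D\ge c'a\}.$$
As noted in the proof of Lemma 4, the event on the left has probability bounded below when $a$ is small. We take $\nu_0=c'a$. □

### A.2. From occupation time to successful trials

**Lemma A.2.** *Let $\tau>0$ and let $\mathcal J$ be a closed interval of length at least $c_0\sqrt\tau$. Let $A_l\in\mathcal F_{(l+1)\tau}$ be events such that $Q(A_l\mid\mathcal F_{l\tau})\ge c_0$ on $\{X(l\tau)\in\mathcal J\}$. Let $\mathcal I$ be a time interval, and let $\mathcal S$ count the events $A_l$ with $[l\tau,(l+1)\tau]\subset\mathcal I$ that occur. Then, for $z>0$ and constants depending only on $c_0$ and $\Lambda$,*
$$Q\Big(\int_{\mathcal I}1_{X(t)\in\mathcal J}\,dt\ge z\tau,\ \ \mathcal S<cz\Big)\le Ce^{-cz}.$$
*The same bound holds for the process restarted at any time and point.*

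*Proof.* Continue the process beyond time $1$ with $h$ constant. Take $A_l$ to be the sure event when $(l+1)\tau$ is beyond $\mathcal I$. Let $\tau_1$ be the first visit to $\mathcal J$ from the start of $\mathcal I$, and let $\tau_{j+1}$ be the first visit from time $\tau_j+3\tau$ on. These times are finite by recurrence.

The intervals $[\tau_j,\tau_j+3\tau]$ cover all visits to $\mathcal J$ during $\mathcal I$. So if the occupation time is at least $z\tau$, the first $\lfloor z/3\rfloor-1$ of them are contained in $\mathcal I$.

Let $l_j$ be the least integer with $l_j\tau\ge\tau_j+\tau$. By (2.1) and the strong Markov property, $X(l_j\tau)\in\mathcal J$ with probability at least $c$ given $\mathcal F_{\tau_j}$. Hence $Q(A_{l_j}\mid\mathcal F_{\tau_j})\ge cc_0$. Also $A_{l_j}\in\mathcal F_{\tau_{j+1}}$. The number of these events that occur for $j\le\lfloor z/3\rfloor-1$ therefore dominates a binomial variable with success probability $cc_0$. Hoeffding's inequality completes the proof. □

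## References

Chorowski, J. (2018) Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli*, **24**, 2934–2990.

Datta, A. and Stein, M.L. (2025) Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Ella-Mintsa, E. (2025) Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

Fan, J., Jiang, J., Zhang, C. and Zhou, Z. (2003) Time-dependent diffusion models for term structure dynamics. *Statist. Sinica*, **13**, 965–992.

Florens-Zmirou, D. (1991) Statistics on crossings of discretized diffusions and local time. *Stochastic Process. Appl.*, **39**, 139–151.

Florens-Zmirou, D. (1993) On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.*, **30**, 790–804.

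Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018) Volatility is rough. *Quant. Finance*, **18**, 933–949.

Genon-Catalot, V. and Jacod, J. (1993) On the estimation of the diffusion coefficient for multidimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **29**, 119–151.

Genon-Catalot, V., Larédo, C. and Picard, D. (1992) Nonparametric estimation of the diffusion coefficient by wavelets methods. *Scand. J. Statist.*, **19**, 317–335.

Hall, P. and Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*. New York: Academic Press.

Hoffmann, M. (1997) Minimax estimation of the diffusion coefficient through irregular samplings. *Statist. Probab. Lett.*, **32**, 11–24.

Hoffmann, M. (1999) $L_p$ estimation of the diffusion coefficient. *Bernoulli*, **5**, 447–481.

Horowitz, J., Klemelä, J. and Mammen, E. (2006) Optimal estimation in additive regression models. *Bernoulli*, **12**, 271–298.

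Jacod, J. (2000) Non-parametric kernel estimation of the coefficient of a diffusion. *Scand. J. Statist.*, **27**, 83–96.

Jacod, J. and Shiryaev, A.N. (2003) *Limit Theorems for Stochastic Processes*, 2nd edn. Berlin: Springer.

Kabanov, Yu.M., Liptser, R.Sh. and Shiryaev, A.N. (1986) On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields*, **71**, 19–35.

Revuz, D. and Yor, M. (1994) *Continuous Martingales and Brownian Motion*, 2nd edn. Berlin: Springer.

Speckman, P. (1988) Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B*, **50**, 413–436.

Wang, C.D. and Mykland, P.A. (2014) The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.*, **109**, 197–215.
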